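# ON THE DISTORTION OF COSINE SIMILARITY BEYOND THE NONNEGATIVE ORTHANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSH distortion of a similarity is the smallest factor within which it can be approximated by the collision probability of a random hash function. For cosine similarity on nonnegative vectors in $\mathbf R^n$ it is known to be $\Theta(\sqrt n)$. We ask whether this bound needs nonnegative coordinates or only nonnegative cosines, and show that it needs the former. Over sets of $\pm1$ vectors with pairwise nonnegative inner products, the worst-case distortion is $2^{\Theta(n)}$ for even $n$. The hard sets pass the triangle inequality, $\ell_1$-embeddability, center, and semidefiniteness tests. For real vectors with nonnegative inner products, the distortion is unbounded already in dimension 21. This follows from a sharp threshold: for $d\ge3$ and $p>0$, the similarities $|\langle x,y\rangle|^p$ and $\max(0,\langle x,y\rangle)^p$ on the unit sphere of $\mathbf R^d$ have finite distortion if and only if $p>(d-2)/2$.

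**Key words.** locality sensitive hashing, distortion, cosine similarity, forbidden intersections

## 1. Introduction.

A locality sensitive hash (LSH) for a similarity $S$ is a random function under which two objects $X,Y$ collide with probability $S(X,Y)$. Many similarities have no LSH. Chierichetti, Kumar, Panconesi, and Terolli [6] quantified this failure by the *distortion* of $S$: the least $\delta$ such that some LSH has all its collision probabilities between $S/\delta$ and $S$. They proved that cosine similarity on nonnegative vectors in $\mathbf R^n$ has distortion between $\sqrt n$ and $6\sqrt n$.

Their hash functions sample coordinates, and so depend on the coordinates being nonnegative. For cosine to be a similarity, however, it is enough that the inner products be nonnegative. Call a set of unit vectors (or of vectors of equal length) *acute* if it has this property; right angles are allowed. Acuteness is invariant under rotation, and it covers natural examples such as positive semidefinite matrices with the trace inner product. We study the following question: *does the dimension control the distortion of cosine on every acute set, as it does on the orthant?*

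The answer is negative, even for sign vectors, and clipping or squaring the cosine helps only in small dimensions. Table 1 collects the results.

**TABLE 1.** *Worst-case distortion of cosine and its variants. In the last three rows $d\ge3$.*

| Similarity | Universe | Distortion |
|---|---|---|
| cosine | nonnegative vectors in $\mathbf R^n$ | $\Theta(\sqrt n)$ [6] |
| cosine | acute subsets of $\{\pm1\}^n$, $n$ even | $2^{\Theta(n)}$ (Theorem 4.6) |
| cosine | acute subsets of $\{\pm1\}^n$, $n$ odd | at most $n$ (Theorem 4.6) |
| cosine | finite acute sets in $\mathbf R^n$, $n\ge21$ | unbounded (Corollary 5.6) |
| clipped or absolute cosine | unit sphere of $\mathbf R^d$ | finite iff $d=3$ (Theorem 5.5) |
| squared cosine | unit sphere of $\mathbf R^d$ | finite iff $d\le5$ (Theorem 5.5) |
| $p$th power of clipped or absolute cosine | unit sphere of $\mathbf R^d$ | finite iff $p>(d-2)/2$ (Theorem 5.5) |

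**Two lower bound methods.** As in [6], we start from the fact that objects of similarity zero can never share a bucket.

The *disjoint-pairs method* applies when the similarity of two objects is governed by the intersection of two sets. It shows that a bucket avoiding a rich family of intersections holds very few disjoint pairs. To obtain an exponent linear in the dimension, we combine it with a nonnegative polynomial that has linearly many terms. The polynomial equals 1 at the origin, yet still has a zero after any small constant fraction of its variables is fixed to 0.

The *flatness method* applies on the sphere. It shows that a similarity of finite distortion that is a continuous function of $t=\langle x,y\rangle$ and vanishes at $t=0$ must be $o(|t|^{(d-2)/2})$. An explicit hash family shows that this exponent is best possible.

**Comparison with earlier tests.** On sign vectors, $(1+\cos)/2$ is the Hamming similarity, which has an exact LSH. Our first result thus says that removing a background collision probability of $1/2$ can cost a factor exponential in the dimension. The tests of Charikar [4], the center method of [6], and positive semidefiniteness detect no distortion at all on our instance (section 6).

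## 2. Related work.

Charikar [4] showed that if $S$ has an LSH, then $1-S$ is a metric that embeds isometrically in $\ell_1$. His SimHash handles signed vectors, but makes orthogonal vectors collide with probability $1/2$. Neyshabur, Makarychev, and Srebro [15] studied LSH up to an additive offset. Distortion was introduced in [6]. It has since been studied for similarities of permutations [5, 18], with lower bounds in [5] based on the positive semidefiniteness of collision matrices. We know of no earlier study of acute sets, or of powers of the cosine, in this framework.

Kaibel and Weltge [14] bounded the number of disjoint pairs between two set families with no cross-intersection of size one. Girão and Snyder [10] extended this to any one forbidden size. Lemma 4.2 is a weighted version for arbitrary forbidden intersections, and it uses their style of induction. Replacing each variable by a two-party block is the lifting paradigm of communication complexity; see [12], and [16] for a recent use of constant-size blocks.

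Nonnegative matrices of low rank are also central to the study of extended formulations. The matrix $(|X\cap Y|-1)^2$ of [9] has rank quadratic in the size of the ground set, and would give only $2^{\Omega(\sqrt n)}$ here. Göös, Jain, and Watson [11] passed this square-root barrier for nonnegative rank, and fully exponential bounds are now known [17]. Such bounds do not by themselves bound distortion, because an LSH may use any number of buckets and may miss each entry by a large factor. For instance, the matrix of [11] counts violated constraints minus one, and its support is covered by polynomially many zero-free rectangles: name two violated constraints.

The closest relative of our threshold is the theorem of de Gois, Santos, and Vieira [8], extended in [3]. It says that quantum communication can be simulated exactly with finitely many classical bits in complex dimension three, but not in dimension four. The case $p=2$ of Theorem 5.5 is a real counterpart of that transition. Our lower bound allows any constant multiplicative error and any number of buckets, and we locate the threshold for every $p$. The use of density points and weak compactness for sets avoiding an angle follows DeCorte and Pikhurko [7].

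## 3. Preliminaries.

A *similarity* on $\mathcal U$ is a symmetric function $S:\mathcal U\times\mathcal U\to[0,1]$ that equals 1 on the diagonal. It is *LSHable* if $S(X,Y)=\Pr[h(X)=h(Y)]$ for some random function $h$.

**Definition 3.1** ([6]). *For finite $\mathcal U$, $\mathsf{distortion}(S)$ is the least $\delta\ge1$ such that $S/\delta\le S'\le S$ for some LSHable $S'$. For infinite $\mathcal U$, it is the supremum of this quantity over the finite subsets of $\mathcal U$.*

Mixtures of LSHable similarities are LSHable. Multiplying all off-diagonal values by a constant in $[0,1]$ also preserves LSHability [6, Lemma 3.3]. Hence $S$ has finite distortion whenever it is within constant factors of a nonnegative combination of LSHable similarities with finite total weight.

We also use MinHash [2] in the following form. Let $W$ be a random subset of $\mathcal U$ that contains each object with positive probability. Draw independent copies $W_1,W_2,\dots$ and hash $x$ to the first $i$ with $x\in W_i$. This is an LSH for
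$$J_W(x,y)=\frac{\Pr[x\in W\text{ and }y\in W]}{\Pr[x\in W\text{ or }y\in W]}.$$

**Lemma 3.2.** *Every similarity on $N$ objects has distortion at most $N$.*

*Proof.* Identify the objects with $\mathbf Z_N$ and pick $\sigma\in\mathbf Z_N$ uniformly. The pairs $\{i,j\}$ with $i\ne j$ and $i+j=\sigma$ form a matching. Merge each of them with probability $S(i,j)$. Distinct objects then collide with probability $S(i,j)/N$. □

## 4. The disjoint-pairs method.

Fix a finite set $E$ and $\lambda\in(0,1]$. Let $\nu$ be the distribution on pairs $(X,Y)$ of disjoint subsets of $E$ that has probabilities proportional to $\lambda^{|X|+|Y|}$. Its normalizing constant is $(1+2\lambda)^{|E|}$. Let $R\subseteq E$ contain each element independently with probability $q=\lambda/(1+2\lambda)$.

**Theorem 4.1.** *Let $\mathcal Z\subseteq2^E$, and let $\beta$ be the probability that no subset of $R$ belongs to $\mathcal Z$. Let $S$ be an LSHable similarity on a finite universe. Suppose that objects $u_X,v_Y$, indexed by $X,Y\subseteq E$, satisfy $S(u_X,v_Y)=0$ whenever $X\cap Y\in\mathcal Z$. Then*
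$$\mathbf E_{(X,Y)\sim\nu}\,S(u_X,v_Y)\le\sqrt{\beta\,e^{\lambda^2|E|}}.$$

We prove the theorem in sections 4.1 and 4.2. Section 4.3 constructs the function whose zeros will form $\mathcal Z$, and section 4.4 turns it into sign vectors.

### 4.1. Counting disjoint pairs.

For $A,B\subseteq2^E$, let $D(A,B)$ be the sum of $\lambda^{|X|+|Y|}$ over the disjoint pairs $(X,Y)\in A\times B$. Let $\mathrm{Sh}(A,B)$ be the family of sets $T\subseteq E$ such that *every* subset of $T$ equals $X\cap Y$ for some $(X,Y)\in A\times B$.

**Lemma 4.2.** $\displaystyle D(A,B)\le\sum_{T\in\mathrm{Sh}(A,B)}\lambda^{|T|}(1+\lambda)^{|E|-|T|}.$

*Proof.* We use induction on $|E|$. If $E=\varnothing$, both sides are 1 when $A$ and $B$ are nonempty, and 0 otherwise.

Fix $e\in E$. Let $A_0$ consist of the members of $A$ that omit $e$, and let $A_1$ consist of the other members with $e$ deleted. Define $B_0,B_1$ likewise. Then
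$$D(A,B)=D(A_0,B_0)+\lambda D(A_0,B_1)+\lambda D(A_1,B_0).$$
For any bits $a_0,a_1,b_0,b_1$,
$$a_0b_0+\lambda a_0b_1+\lambda a_1b_0\le\tfrac{1+\lambda}2\big[(a_0\vee a_1)b_0+a_0(b_0\vee b_1)\big]+\lambda a_0a_1b_0b_1 .$$
Indeed, if $a_0=b_0=1$, this reduces to $a_1+b_1\le1+a_1b_1$. If exactly one of $a_0,b_0$ is 1, it follows from $\lambda\le(1+\lambda)/2$. Otherwise the left side is zero. Applying it to the indicators of the four families gives
$$D(A,B)\le\tfrac{1+\lambda}2\big[D(A_0\cup A_1,B_0)+D(A_0,B_0\cup B_1)\big]+\lambda D(A_0\cap A_1,B_0\cap B_1).$$

Both $\mathrm{Sh}(A_0\cup A_1,B_0)$ and $\mathrm{Sh}(A_0,B_0\cup B_1)$ consist of members of $\mathrm{Sh}(A,B)$ that omit $e$. If $T\in\mathrm{Sh}(A_0\cap A_1,B_0\cap B_1)$, then every subset of $T$ occurs as an intersection from $A\times B$ both with and without $e$. Thus $T\cup\{e\}\in\mathrm{Sh}(A,B)$.

By induction, the first term is at most the contribution to the claimed sum of the sets omitting $e$. The second is at most the contribution of the sets containing $e$. □

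### 4.2. Proof of Theorem 4.1.

Fix a hash function $h$ in the support of the LSH. For each hash value $c$, let $A_c=\{X:h(u_X)=c\}$ and $B_c=\{Y:h(v_Y)=c\}$. No intersection from $A_c\times B_c$ lies in $\mathcal Z$, so no member of $\mathrm{Sh}(A_c,B_c)$ has a subset in $\mathcal Z$. By Lemma 4.2,
$$D(A_c,B_c)\le\beta(1+2\lambda)^{|E|}.$$
Also $D(A_c,B_c)\le w(A_c)w(B_c)$, where $w(A)=\sum_{X\in A}\lambda^{|X|}$. The families $A_c$ partition $2^E$, as do the families $B_c$, and $w(2^E)=(1+\lambda)^{|E|}$. Taking the geometric mean of the two bounds and applying Cauchy–Schwarz,
$$\sum_cD(A_c,B_c)\le\sqrt{\beta(1+2\lambda)^{|E|}}\;(1+\lambda)^{|E|}.$$
Divide by $(1+2\lambda)^{|E|}$, use $(1+\lambda)^2/(1+2\lambda)\le e^{\lambda^2}$, and average over $h$. □

### 4.3. A sparse nonnegative function with many zeros.

**Lemma 4.3.** *For every $m$ that is a power of 4, there is an integer-valued function $f$ of $6m^2$ Boolean variables such that:*

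1. *$f\ge0$ and $f(0)=1$;*
2. *for every set $I$ of fewer than $m^2/4096$ variables, $f$ has a zero in which all variables of $I$ are 0;*
3. *$f$ is a sum of $O(m^2)$ integer-valued functions, each bounded by $O(1)$ and depending on $O(1)$ variables.*

The function $(\sum_iz_i-1)^2$ has the first two properties, but it has quadratically many terms. We replace it by a system of local checks built from an expander and a code.

Let $G$ be a symmetric stochastic $m\times m$ matrix with $O(1)$ nonzero entries per row and second eigenvalue at most $1/32$. A fixed power of the Margulis–Gabber–Galil walk has these properties [13, section 8]. Write $G(v,T)=\sum_{w\in T}G(v,w)$. For every $T\subseteq[m]$, the eigenvalue bound gives
$$\sum_{v\in T}G(v,T)\le|T|\Big(\frac{|T|}m+\frac1{32}\Big).\tag{4.1}$$
Call $T$ *large* if $|T|>7m/8$. Call $v\in T$ *exposed* if $G(v,[m]\setminus T)>1/16$. The next lemma is a standard pruning argument.

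**Lemma 4.4.** *(a) A set $T$ that is not large has at least $|T|/32$ exposed elements.*

*(b) Every $I\subseteq[m]$ is disjoint from some set $T$ that has no exposed element and satisfies $m-|T|\le64|I|$. We call such a $T$ a core for $I$.*

*Proof.* (a) By (4.1), the total weight leaving $T$ is at least $3|T|/32$. The unexposed elements account for at most $|T|/16$ of it, and each exposed element for at most 1.

(b) If $I=\varnothing$, take $T=[m]$. If $|I|>m/64$, take $T=\varnothing$. Otherwise start from $J=I$, and keep adding to $J$ any $v\notin J$ with $G(v,J)>1/16$. After $|I|$ additions we would have $|J|=2|I|\le m/32$ and, by symmetry of $G$,
$$\sum_{v\in J}G(v,J)>2|I|/16=|J|/16.$$
This contradicts (4.1). So the process stops earlier, and we take $T=[m]\setminus J$. □

Let $H$ be an $m\times m$ Hadamard matrix written with entries 0 and 1, so that distinct rows differ in $m/2$ places. A *selector* has Boolean variables $a(r,j)$, $b^0(r,j)$, $b^1(r,j)$ for $r,j\in[m]$. An assignment defines *row sets* $\{j:a(r,j)=1\}$, one for each $r$. It also defines *column sets* $\{r:b^\sigma(r,j)=1\}$, one for each $j\in[m]$ and $\sigma\in\{0,1\}$. Let $V$ be the total number of the following *faults*:

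- (F1) an exposed element of a row set or of a column set;
- (F2) a position with $b^0(r,j)=b^1(r,j)=1$;
- (F3) a position with $a(r,j)=1$ and $b^{H(r,j)}(r,j)=0$.

**Lemma 4.5.** *For every assignment there is a row $r^\star$ outside of which $a$ has at most $256V$ ones.*

*Proof.* For each $j$, choose $\sigma_j$ so that the column set $(j,1-\sigma_j)$ is not large, if this is possible. That set then has size at most 32 times its number of (F1) faults. If both column sets of $j$ are large, choose $\sigma_j$ arbitrarily; in this case column $j$ has more than $3m/4$ faults of type (F2). So the sets $(j,1-\sigma_j)$ have total size at most $32V_1$, where $V_1$ counts the (F2) faults and the (F1) faults of column sets.

Say that $(r,j)$ *dissents* if $a(r,j)=1$ and $H(r,j)\ne\sigma_j$. Such a position is either an (F3) fault or has $b^{1-\sigma_j}(r,j)=1$. Hence at most $32V_2$ positions dissent, where $V_2$ is $V_1$ plus the number of (F3) faults.

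Let $r^\star$ index a row of $H$ nearest to $(\sigma_1,\dots,\sigma_m)$. Every other row differs from this vector in at least $m/4$ places. A large row set with $r\ne r^\star$ therefore contains at least $m/8$ dissenting positions. So these row sets have total size at most $256V_2$. The row sets that are not large have total size at most $32(V-V_2)$, by Lemma 4.4(a). □

*Proof of Lemma 4.3.* Take two selectors, with primes marking the second, and let
$$f=1-\sum_{r,c\in[m]}a(r,c)\,a'(c,r)+256(V+V').$$
Each possible fault depends on $O(1)$ variables, which gives property 3. Clearly $f(0)=1$.

Let $r^\star$ and $c^\star$ be the rows that Lemma 4.5 provides for the two selectors. In the sum, the terms with $r\ne r^\star$ contribute at most $256V$, and those with $c\ne c^\star$ contribute at most $256V'$. The one remaining term is at most 1. This proves property 1.

For property 2, let $I_1$ be the part of $I$ in the first selector. For each $(j,\sigma)$, take a core $T_{j,\sigma}$ for $\{r:b^\sigma(r,j)\in I\}$. Then, for each $r$, take a core $T_r$ for
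$$\{j:\ a(r,j)\in I\ \text{ or }\ r\notin T_{j,H(r,j)}\}.$$
The displayed sets have total size at most $64|I_1|$, so $\sum_r(m-|T_r|)\le4096|I_1|$. Define $T'_c$ in the same way for the second selector. Since $4096|I|<m^2$, some pair $(r,c)$ has both $c\in T_r$ and $r\in T'_c$.

In the first selector, make $T_r$ the $r$th row set and, for each $j$, make $T_{j,H(r,j)}$ the column set $(j,H(r,j))$. Leave all other sets empty. Do the same with $c$ in the second selector. This assignment vanishes on $I$, has no faults, and makes exactly one term of the sum nonzero. Thus $f=0$. □

### 4.4. The distortion of cosine on sign vectors.

**Theorem 4.6.** *There is a constant $c>0$ such that, for every sufficiently large even $n$, cosine has distortion at least $2^{cn}$ on some acute subset of $\{\pm1\}^n$. On every acute subset of $\{\pm1\}^n$ its distortion is at most $2^n$, and at most $n$ if $n$ is odd.*

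*Proof.* The bound $2^n$ follows from Lemma 3.2. For odd $n$, all cosines in an acute set are at least $1/n$. It then suffices to merge all objects with probability $1/n$ and to separate them all otherwise.

For the lower bound, set $\lambda=2^{-18}$ and $k=2^{36}$. Take $f$ from Lemma 4.3, and let $E$ consist of one block of $k$ elements for each variable, so $|E|=6km^2$. For $Z\subseteq E$, let $F(Z)$ be the value of $f$ when a variable is set to 1 exactly if $Z$ meets its block. Then $F\ge0$ and $F(\varnothing)=1$. Let $\mathcal Z=F^{-1}(0)$.

If $R$ misses fewer than $m^2/4096$ blocks, then by property 2 it has a subset in $\mathcal Z$. Since $q\ge\lambda/3$, a union bound over the set of missed blocks gives
$$\beta\le2^{6m^2}(1-q)^{km^2/4096}\le\exp\Big(5m^2-\frac{\lambda km^2}{12288}\Big)\le e^{-16m^2}.$$
As $\lambda^2|E|=6m^2$, the bound in Theorem 4.1 is at most $e^{-5m^2}$.

We now build the vectors. Because $k$ is a constant, property 3 lets us expand $F$ into monomials, repeated according to their integer coefficients:
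$$F(Z)=\sum_{i=1}^L\varepsilon_i\,\mathbf 1[T_i\subseteq Z],\qquad\varepsilon_i=\pm1,\quad L\le Cm^2,$$
where $C$ is an absolute constant. Let $m$ be the largest power of 4 with $8Cm^2<n$, so that $m^2=\Omega(n)$.

Consider the orthogonal vectors $e=(1,1,1,1)$, $e'=(1,-1,1,-1)$, and $e''=(1,1,-1,-1)$. For $X,Y\subseteq E$, define $u_X,v_Y\in\{\pm1\}^n$ as follows.

- For $i\le L$, the $i$th group of four coordinates of $u_X$ is $e$ if $T_i\subseteq X$, and $e'$ otherwise.
- The same group of $v_Y$ is $\varepsilon_ie$ if $T_i\subseteq Y$, and $e''$ otherwise.
- On the remaining $n-4L$ coordinates, which are even in number, $u_X$ is all ones and $v_Y$ alternates in sign.

Then
$$\langle u_X,v_Y\rangle=4F(X\cap Y)\ge0,\qquad\langle u_X,u_{X'}\rangle,\ \langle v_Y,v_{Y'}\rangle\ge n-8L>0.\tag{4.2}$$
So these vectors form an acute set.

Suppose that $S'$ is LSHable and $\cos/\delta\le S'\le\cos$ on this set. Then $S'(u_X,v_Y)=0$ whenever $X\cap Y\in\mathcal Z$, while $S'(u_X,v_Y)\ge4/(n\delta)$ whenever $X\cap Y=\varnothing$. Theorem 4.1 gives $\delta\ge(4/n)e^{5m^2}=2^{\Omega(n)}$. □

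## 5. The flatness method.

Fix $d\ge3$. Let $\mathbb S$ be the unit sphere of $\mathbf R^d$ with its uniform probability measure, and put
$$s=\frac{d-2}2.$$
Constants in this section may depend on $d$, and later on $p$.

**Theorem 5.1.** *Let $\varphi:[-1,1]\to[0,1]$ be continuous, with $\varphi(0)=0$ and $\varphi(1)=1$. If the similarity $\varphi(\langle x,y\rangle)$ on $\mathbb S$ has finite distortion, then $\varphi(t)=o(|t|^s)$ as $t\to0$.*

We first prove the corresponding statement for one bucket (section 5.1). We then pass from hash functions on finite sets to the whole sphere (section 5.2). Section 5.3 gives the matching upper bound.

### 5.1. Buckets without orthogonal pairs.

For $|t|\le1/2$, define an operator $T_t$ on $L^2(\mathbb S)$ by $\langle f,T_tg\rangle=\mathbf E\,f(x)g(y)$. Here $(x,y)$ is a uniformly random pair with inner product $t$. We use three classical facts [1, Chapter 2].

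- On spherical harmonics of degree $k$, the operator $T_t$ is multiplication by $P_{k,d}(t)$, the Gegenbauer polynomial normalized by $P_{k,d}(1)=1$.
- For $k\ge1$, we have $|P_{k,d}(t)|\le C\,(k(1-t^2))^{-s}$.
- For $k\ge1$, we have $P_{k,d}'=\frac{k(k+d-2)}{d-1}P_{k-1,d+2}$.

Write $P_k=P_{k,d}$. Iterating the last fact gives, for each fixed $i\ge0$,
$$|P_k^{(i)}(t)|\le C_i(1+k)^{i-s}\qquad(|t|\le1/2).\tag{5.1}$$

**Lemma 5.2.** *Suppose that $f\in L^2(\mathbb S)$ is nonnegative and $\langle f,T_0f\rangle=0$. Then $f$ is an $L^2$-limit of functions $g$ for which $\langle g,T_tg\rangle$ vanishes in a neighborhood of $t=0$.*

*Proof.* Take $f$ to be Borel and let $A=\{f>0\}$. Let $Q_r$ be a Haar-random rotation conditioned to lie within distance $r$ of the identity. Rotations act continuously on $L^1$, so $\int_A\Pr[Q_rx\notin A]\,dx\to0$ as $r\to0$. Along some sequence $r_j\to0$, therefore, $\Pr[Q_{r_j}x\notin A]\to0$ for every $x$ in a Borel set $A^\circ\subseteq A$ of the same measure as $A$.

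No two points $x,y\in A^\circ$ are orthogonal. If they were, then for large $j$ both $Q_{r_j}x$ and $Q_{r_j}y$ would lie in $A$ with positive probability. The same would hold for an unconditioned rotation $Q$, giving $\langle f,T_0f\rangle=\mathbf E\,f(Qx)f(Qy)>0$.

On a compact set $B\subseteq A^\circ$, inner products are thus bounded away from zero. The functions $g=f\mathbf 1_B$ have the required property, and they approximate $f$ by inner regularity. □

**Lemma 5.3.** *Under the same assumptions, $\langle f,T_tf\rangle\le C|t|^s\|f\|_2^2$ for $|t|\le1/2$, and $\langle f,T_tf\rangle=o(|t|^s)$ as $t\to0$.*

*Proof.* Let $\ell=\lceil s\rceil-1$, so that $0<s-\ell\le1$. For $0\le i\le\ell$, let $D_i$ act on harmonics of degree $k$ as multiplication by $P_k^{(i)}(0)$. By (5.1), $D_i$ is bounded, and $\langle g,D_ig\rangle$ is the $i$th derivative of $\langle g,T_tg\rangle$ at zero. For $t\ne0$, set
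$$R_t=|t|^{-s}\Big(T_t-\sum_{i\le\ell}\frac{t^i}{i!}D_i\Big).$$
By (5.1) with $i=\ell$ and $i=\ell+1$, the Taylor remainder of $P_k$ has absolute value at most
$$C|t|^\ell(1+k)^{\ell-s}\min\{1,(1+k)|t|\}\le C|t|^s .$$
Hence $\|R_t\|\le C$ uniformly in $t$.

For a function $g$ from Lemma 5.2, every $\langle g,D_ig\rangle$ is zero, and $\langle g,R_tg\rangle=0$ for small $t$. Letting $g\to f$ gives $\langle f,D_if\rangle=0$. Thus $\langle f,T_tf\rangle=|t|^s\langle f,R_tf\rangle$, which proves the first claim. Moreover,
$$\limsup_{t\to0}|\langle f,R_tf\rangle|\le C(\|f\|_2+\|g\|_2)\,\|f-g\|_2,$$
and the right side can be made arbitrarily small. □

### 5.2. Proof of Theorem 5.1.

Let $\mathcal K$ be the set of sequences $F=(f_1,f_2,\dots)$ in $L^2(\mathbb S)$ such that
$$f_j\ge0,\qquad\sum_jf_j\le1,\qquad\int f_j\le1/j.$$
In the product of the weak topologies, $\mathcal K$ is compact and metrizable. Put $K_F(t)=\sum_j\langle f_j,T_tf_j\rangle$.

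We claim that $F\mapsto K_F(t)$ is continuous for each $|t|\le1/2$. By (5.1), $T_t$ is compact, so each term is continuous. Given $\varepsilon>0$, split $T_t$ into a low-degree part, whose kernel is bounded by some $M$, and a part of norm at most $\varepsilon$. Since $\|f_j\|_2^2\le\int f_j$, the terms with $j>J$ sum to at most
$$\sum_{j>J}\Big(M\big(\textstyle\int f_j\big)^2+\varepsilon\int f_j\Big)\le M/J+\varepsilon.$$
The series therefore converges uniformly on $\mathcal K$, which proves the claim.

Let $\delta$ be the distortion. For $\eta>0$, take a finite $\eta$-net of $\mathbb S$ and an LSH of distortion at most $\delta$ on it. Extend each hash function to $\mathbb S$ by moving points to a nearest net point, with ties broken in a fixed order. The indicators of the buckets, listed by decreasing measure, form a random element $F_\eta$ of $\mathcal K$. Since $\varphi$ is uniformly continuous,
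$$\varphi(t)/\delta-o(1)\le\mathbf E\,K_{F_\eta}(t)\le\varphi(t)+o(1)\qquad(\eta\to0).$$
Along a subsequence, $F_\eta$ converges in distribution to a random $F\in\mathcal K$. By the claim,
$$\varphi(t)/\delta\le\mathbf E\,K_F(t)\le\varphi(t)\qquad\text{for all }|t|\le1/2.$$

Taking $t=0$ shows that, almost surely, every $f_j$ satisfies the assumptions of Lemma 5.3. Since $\sum_j\|f_j\|_2^2\le1$, that lemma and dominated convergence give $\mathbf E\,K_F(t)=o(|t|^s)$. Hence $\varphi(t)=o(|t|^s)$. □

### 5.3. The distortion of clipped and absolute cosine.

The upper bound uses one random set for each scale of the inner product.

**Lemma 5.4.** *For each $\tau\in(0,1/4]$ there is a random set $W\subseteq\mathbb S$, with law invariant under orthogonal maps, such that the following hold for $t=\langle x,y\rangle$:*

1. *if $t<31/32$, then $J_W(x,y)\le C\tau^s\,\mathbf 1[\tau/2\le t\le3\tau/2]$;*
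2. *if $|t-\tau|\le\tau/64$, then $J_W(x,y)\ge c\tau^s$.*

*The constants $C,c>0$ do not depend on $\tau$.*

*Proof.* Pick a uniformly random pair $(a,b)$ with $\langle a,b\rangle=\tau$. Let $W=A\cup B$, where
$$A=\{x:\|x-a\|\le\sqrt\tau/4,\ |\langle x,b\rangle-\tau|\le\tau/8\},$$
and $B$ is defined by exchanging $a$ and $b$. Two points of $A$, or two points of $B$, have inner product at least $31/32$. The identity
$$\langle x,y\rangle=\langle x,b\rangle+\langle a,y\rangle-\tau+\langle x-a,y-b\rangle\tag{5.2}$$
shows that $\tau/2\le\langle x,y\rangle\le3\tau/2$ for $x\in A$ and $y\in B$.

We need three elementary facts about the slices $\{w\in\mathbb S:\langle w,z\rangle=u\}$, for $z\in\mathbb S$ and $|u|\le1/2$.

- For uniform $w$, the density of $\langle w,z\rangle$ on $[-1/2,1/2]$ lies between two positive constants.
- A ball of radius $r\le1$ covers an $O(r^{2s})$ fraction of the slice. It covers an $\Omega(r^{2s})$ fraction if its center is within $r/2$ of the slice.
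- A unit vector $w$ with $|\langle w,z\rangle|\le1/2$ is within $2|\langle w,z\rangle-u|$ of the slice.

Conditioning on $b$ gives $\Pr[x\in A]=\Theta(\tau\cdot\tau^s)$, and the same holds for $B$. So the denominator of $J_W$ is $\Theta(\tau^{s+1})$.

The event $\{x\in A,\ y\in B\}$ requires
$$|\langle a,y\rangle-\tau|\le\tau/8,\qquad\|a-x\|\le\sqrt\tau/4,\qquad\|b-y\|\le\sqrt\tau/4.$$
Reveal $\langle a,y\rangle$, then $a$, then $b$. These conditions have successive probabilities $O(\tau)$, $O(\tau^s)$, and $O(\tau^s)$. The event $\{x\in B,\ y\in A\}$ is symmetric, and the first claim follows.

For the second claim, impose instead
$$|\langle a,y\rangle-\tau|\le\tau/64,\qquad\|a-x\|\le\sqrt\tau/8,\qquad\|b-y\|\le\sqrt\tau/8.$$
Given the first condition, $x$ is within $\tau/16$ of the slice on which $a$ is uniform. Likewise $y$ is within $\tau/32$ of the slice on which $b$ is uniform. The three conditions therefore hold together with probability $\Omega(\tau^{2s+1})$. They imply $y\in B$. By (5.2) they also give $|\langle x,b\rangle-\tau|\le3\tau/64$, so $x\in A$. □

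**Theorem 5.5.** *Let $d\ge3$ and $p>0$. Each of the similarities $\max(0,\langle x,y\rangle)^p$ and $|\langle x,y\rangle|^p$ on the unit sphere of $\mathbf R^d$ has finite distortion if and only if $p>(d-2)/2$.*

*Proof.* For $p\le s$, apply Theorem 5.1.

Suppose that $p>s$. Let $\tau_j=\frac14(63/64)^j$ for $j\ge0$, and let $W_j$ be the set of Lemma 5.4 for $\tau_j$. Let $W_\star$ be a uniformly random cap of angular radius $0.7$. Then $J_{W_\star}$ vanishes for $t\le1/6$, and it is bounded below by a positive constant for $t\ge1/4$. Consider
$$M=J_{W_\star}+\sum_{j\ge0}\tau_j^{\,p-s}J_{W_j}.$$
The total weight is finite because $p>s$.

For $t\le0$ we have $M=0$. For $0<t<31/32$, only $O(1)$ terms are nonzero, and each is $O(t^p)$. For larger $t$ we have $M=O(1)=O(t^p)$.

Conversely, every $t\in(0,1/4]$ is within $\tau_j/64$ of some $\tau_j$, and that term is $\Omega(t^p)$. The cap handles $t\ge1/4$. Thus $M=\Theta(\max(0,t)^p)$, and the clipped similarity has finite distortion.

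For the absolute value, replace each random set $W$ by $W\cup-W$. Since $W$ and $-W$ have the same law,
$$J_{W\cup-W}(x,y)=\Theta\big(J_W(x,y)+J_W(x,-y)\big)$$
with absolute constants. The resulting combination is $\Theta(|t|^p)$. □

**Corollary 5.6.** *For every $n\ge21$, the distortion of cosine is unbounded over the finite acute sets of unit vectors in $\mathbf R^n$.*

*Proof.* For unit $x\in\mathbf R^6$, the matrices $xx^{\mathsf T}$ are unit vectors in the 21-dimensional space of symmetric matrices. Their inner products are $\langle x,y\rangle^2\ge0$. Apply Theorem 5.5 with $d=6$ and $p=2$. □

## 6. Do the earlier tests suffice?

The exponential distortion of Theorem 4.6 is invisible to the following necessary conditions for LSHability.

**Lemma 6.1.** *Let $S$ be the cosine similarity on the acute set constructed in Theorem 4.6.*

1. *The matrix of $S$ is positive semidefinite.*
2. *$1-S$ is a metric that embeds isometrically in $\ell_1^n$.*
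3. *$S$ passes the center test of [6]: if the objects of $\mathcal X$ have pairwise similarity zero, then $\sum_{x\in\mathcal X}S(x,y)\le1$ for every object $y$.*

*Proof.* The matrix of $S$ is a Gram matrix, and $1-S(x,y)=\|x-y\|_1/n$ for sign vectors. This proves the first two claims.

By (4.2), $\mathcal X$ contains at most one vector $u_X$ and at most one vector $v_Y$. The case $|\mathcal X|\le1$ is trivial. If $\mathcal X=\{x,x'\}$, the triangle inequality gives $S(x,y)+S(x',y)\le1+S(x,x')=1$. □

## 7. Conclusions.

The $\Theta(\sqrt n)$ distortion of cosine depends on the geometry of the orthant. If only the cosines are required to be nonnegative, the worst case is exponential for sign vectors of even dimension, and unbounded for real vectors of dimension at least 21. For powers of the clipped or absolute cosine on a sphere of $\mathbf R^d$, $d\ge3$, the boundary between finite and infinite distortion lies exactly at $p=(d-2)/2$.

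Three quantitative questions remain. The constant $c$ in Theorem 4.6 is extremely small, and we do not know its best value. Theorem 5.1 uses compactness, so it gives no rate of growth in terms of the number of objects. Finally, a planar acute set can be rotated into a quadrant, so the least dimension in which acute sets have unbounded distortion lies between 3 and 21. We have not determined it.

## REFERENCES

[1] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*, Lecture Notes in Math. 2044, Springer, 2012.

[2] A. Z. Broder, *On the resemblance and containment of documents*, in Proc. Compression and Complexity of Sequences, 1997, pp. 21–29.

[3] R. Castellano, P. Sekatski, and N. Brunner, *The cost of classically simulating quantum communication is as high as it could be*, arXiv:2610.19060, 2026.

[4] M. Charikar, *Similarity estimation techniques from rounding algorithms*, in Proc. 34th ACM STOC, 2002, pp. 380–388.

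[5] F. Chierichetti, M. Giacchini, R. Kumar, and E. Tani, *On the LSH distortion of Ulam and Cayley similarities*, arXiv:2605.11921, 2026.

[6] F. Chierichetti, R. Kumar, A. Panconesi, and E. Terolli, *On the distortion of locality sensitive hashing*, SIAM J. Comput., 48 (2019), pp. 350–372.

[7] E. DeCorte and O. Pikhurko, *Spherical sets avoiding a prescribed set of angles*, Int. Math. Res. Not., 2016.

[8] C. de Gois, T. S. R. Santos, and C. Vieira, *Quantum communication and Bell nonlocality require infinite classical communication to simulate*, arXiv:2609.04182, 2026.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015).

[10] A. Girão and R. Snyder, *Disjoint pairs in set systems with restricted intersection*, arXiv:1706.06994, 2017.

[11] M. Göös, R. Jain, and T. Watson, *Extension complexity of independent set polytopes*, SIAM J. Comput., 47 (2018).

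[12] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM J. Comput., 45 (2016).

[13] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006), pp. 439–561.

[14] V. Kaibel and S. Weltge, *A short proof that the extension complexity of the correlation polytope grows exponentially*, Discrete Comput. Geom., 53 (2015).

[15] B. Neyshabur, Y. Makarychev, and N. Srebro, *Clustering, Hamming embedding, generalized LSH and the max norm*, arXiv:1405.3167, 2014.

[16] C. Pabbaraju, *Optimal unambiguous DNFs and Alon–Saks–Seymour*, arXiv:2608.02533, 2026.

[17] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, arXiv:2612.35578.

[18] *How much common order can a hash preserve? The LSH distortion of Ulam similarity*, arXiv:2612.40672.
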